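# Stale Jacobians Suffice: Pseudo-Zeroth-Order Training of Deep ReLU Networks Matches Smooth Bounded-Time Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Pseudo-zeroth-order (PseuZO) training replaces backpropagation by an averaged finite-difference Jacobian, applied to the exact output errors of new samples. With node perturbation it trains networks from scratch surprisingly well, but existing theory does not say what it learns. We prove a universality theorem for a variant that first trains all hidden layers of a randomly initialized deep ReLU network and then trains its output layer.

The theorem covers every classification problem on $\mathbb R^D$ whose one-dimensional input marginals have bounded fourth moments. The benchmark consists of all smooth models, of any architecture and size, whose first layer is linear, starts small, and follows nearly exact gradients with bounded total step size. With high probability, one run produces features that linearly represent all of these models to accuracy $\epsilon$, and its risk is within $\epsilon$ of the best of them. It uses $O(D)$ single-sample forward passes, only $O(1)$ of them perturbed, at every width above a constant. The constants depend on the depth, the number of classes, the step size, the benchmark's bounds and $\epsilon$. They are not explicit, and every learner must pay at least exponentially in the benchmark's bounds.

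For a fixed low-dimensional task embedded in independent noise, we determine the limiting risk exactly. For Gaussian single-index tasks and predictors of bounded gain, we show that width-independent learning by node perturbation requires applying a perturbation to nearly $D$ samples.

## 1 Introduction

Zeroth-order methods train a network with forward passes only. They can fine-tune large pretrained models [22], but they perform poorly from random initialization, where the hidden layers must discover features.

Yue, Yang, Xiao and Lin [29] write the loss as $g\circ h$. Their PseuZO method averages finite-difference estimates of the Jacobian of $h$ into a matrix $A$, and uses $A^\top e$ as the gradient, where $e$ is the exact gradient of $g$. With node perturbation it reaches 82.5% on CIFAR-10 from scratch, against 41.3% for SPSA and 89.9% for backpropagation.

Their convergence theorem does not explain this experiment. It concerns stationary points under weight perturbation, and it requires old Jacobian estimates to contribute almost nothing. A descent argument also faces two obstacles. The Jacobian of a deep network changes from sample to sample, and a few probes of a wide layer reveal almost none of it. We therefore ask directly what the method can learn:

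> Can a Jacobian estimated from a few probes, on other samples, teach a deep network the features that exact gradients would find, at a cost independent of its width?

We show that it can, for smooth gradient training over bounded time. Our contributions are the following.

1. **Universality (Theorem 4).** Under a fourth-moment assumption alone, a two-stage variant of PseuZO competes with every smooth model trained by low-noise gradient descent for bounded time from a small first layer. It needs $O(D)$ forward passes at every sufficiently large width. The hidden constant is large, and an exponential dependence on the benchmark's bounds is unavoidable (Proposition 6).
2. **The exact risk on latent tasks (Theorem 7).** For a fixed task embedded in independent centered noise, we identify the limiting risk. No model trained by population gradient descent from a zero first layer does better, whatever its smoothness or training time.
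3. **Reuse is necessary (Theorem 8).** On Gaussian single-index data, suppose each node perturbation is applied to far fewer than $D$ samples, up to a logarithm. Then predictors of bounded gain learn almost nothing until the number of perturbations is proportional to the width.

## 2 Related work

**Zeroth-order training.** The guarantees for MeZO [22] and PseuZO [29] measure optimization progress through an effective dimension. Recent work describes zeroth-order dynamics through tangent kernels [20, 30]. Node perturbation is studied in [13, 16], and is used to learn feedback matrices in [17, 18, 27]. Our guarantee instead concerns test risk after feature learning. It includes tasks that rotation-invariant kernel regression cannot learn from $O(D)$ samples [15].

**Random feedback.** The discovery that fixed random feedback can train hidden layers is due to Lillicrap et al. [21], with direct variants in [14, 23]. This is the mechanism behind our proof. Existing analyses include two-layer networks [24, 25] and infinite-width dynamical equations [4]. We know of no earlier distribution-free theorem showing that such a rule matches gradient-based feature learning in deep nonlinear networks.

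**Feature learning by gradients.** Training features before the output layer is a standard protocol [1, 3, 8]. The successive discovery of directions is analyzed for two-layer networks on Boolean data in [1] and on Gaussian data in [9]. The subspaces in Section 4.1 come from this literature [7, 9, 26] and extend sliced inverse regression [19]. Our benchmark is a population analogue of general first-order methods [5]. Our partition argument resembles iterative subspace approximation [12]. The universality theorem of [2] covers far more algorithms, but uses networks designed to emulate them. Our network is fully connected and random, and its training does not consult the competing model.

## 3 Pseudo-zeroth-order feature learning

Samples $(z,y)\sim\mathcal D$ have $z\in\mathbb R^D$ and $y\in[m]$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_p$ for the $L^p(\mathcal D)$ norm, and $\mathbf 1_y$ for the one-hot label. The risk of a predictor is $\mathcal R(f)=\|f(z)-\mathbf 1_y\|_2$.

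### 3.1 The network

Let $\sigma(t)=\max\{t,0\}$ and $\sigma'(t)=1\{t>0\}$. The network has $L$ hidden layers of width $N$:

$$
\phi_0=z,\quad u_1=b+W_1z,\quad u_l=W_l\phi_{l-1}\ \ (l\ge2),\quad \phi_l=\sigma(u_l)/\sqrt N,\quad f=a\phi_L. \tag{1}
$$

Initially the entries of $b$, $W_1$ and $W_l$ for $l\ge2$ are independent centered Gaussians with variances $1$, $1/D$ and $2$. The output layer is $a=\Gamma/\sqrt N$, where $\Gamma\in\{\pm1\}^{m\times N}$ is uniform. This is the usual ReLU initialization with the small output layer of [28].

We split the loss at the last pre-activation:

$$
o=h(z)=u_L,\qquad g(o,y)=\tfrac12\big|a\sigma(o)/\sqrt N-\mathbf 1_y\big|^2.
$$

The outer gradient has the closed form

$$
e(z,y)=N^{-1}\sigma'(o)\odot\Gamma^\top(f-\mathbf 1_y). \tag{2}
$$

### 3.2 PseuZO with node perturbation

For $\xi=(\xi_1,\dots,\xi_L)$, let $h(z;\xi)$ be the output when $\xi_l$ is added to $u_l$ during the forward pass.

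**Algorithm 1: Two-stage PseuZO with node perturbation**

**Require:** rounds $K$, window length $\tau$, batch size $n$, step constant $\eta>0$, probe radius $\mu>0$, output radius $R$.

1. For $k=1,\dots,K$:
   - *Fill the window.* For $j\le\tau$, draw a fresh input $z_j'$ and a standard Gaussian $\xi_j$. Store
   $$\Delta o_j=\frac{h(z_j';\mu\xi_j)-h(z_j';-\mu\xi_j)}{2\mu}.$$
   - *Average.* These define the Jacobian estimates $A_l=\tau^{-1}\sum_j\Delta o_j\,\xi_{j,l}^\top$.
   - *Reuse.* Draw $n$ fresh samples and update all hidden layers simultaneously:
   $$W_l\leftarrow W_l-\frac{\eta\sqrt{N\tau}}n\sum_{i=1}^nA_l^\top e(z_i,y_i)\,\phi_{l-1}(z_i)^\top.$$
2. Freeze the hidden layers. From $a=0$, run projected SGD for the squared loss on $\{\|a\|_F\le R\}$, with $n$ fresh samples and step $n^{-1/2}$. Return the network $\hat f$ with the averaged output layer.

**Remark 1.** The algorithm makes $(K+1)n$ ordinary and $2K\tau$ perturbed single-sample forward passes. The matrices $A_l$ never need to be formed. The algorithm combines two devices of [29]: node perturbation, and a stored window of hidden-state differences. Unlike their from-scratch implementation, it perturbs and observes pre-activations, uses central differences, refills the window in each round, and has two stages.

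### 3.3 Universality of PseuZO

We make one assumption on the inputs and none on the labels.

**Assumption 2.** For every unit vector $w$, $\mathbb E\langle w,z\rangle^2\le1$ and $\mathbb E\langle w,z\rangle^4\le3$.

Any distribution with uniformly bounded fourth moments of its marginals satisfies this after rescaling.

If $\operatorname{Var}\varphi(z)\le1$ for every 1-Lipschitz $\varphi$, as for standard Gaussian inputs, let $\|\cdot\|_\star$ be the operator norm. Otherwise let it be the Frobenius norm.

**Definition 3 (Gradient benchmark).** The class $\mathcal G(B,\gamma)$ consists of all predictors $z\mapsto G(X_Sz)\in\mathbb R^m$ obtained as follows. The matrices $X_0,\dots,X_S$ have $D$ columns and any common number of rows, the horizon $S$ is arbitrary, and

$$
X_s=H_s-\sum_{i<s}\alpha_{s,i}\,\mathbb E\big[F_i(X_iz,y)\,z^\top\big]. \tag{3}
$$

Here $|\alpha_{s,i}|\le\alpha_i$, $\sum_i\alpha_i\le B$ and $\|H_s\|_\star\le\gamma$. The maps $F_i(\cdot,y)$ and $G$ are $B$-Lipschitz and bounded by $B$ in norm. They are otherwise arbitrary and may depend on $\mathcal D$.

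In backpropagation, $X_s$ is the first layer and $F_s$ is the error signal that reaches it. The later layers may be trained in any way that respects the bounds. The coefficients $\alpha_{s,i}$ allow momentum and weight decay. Examples include fixed tanh networks with bounded weights. They also include tanh networks of fixed depth and any width in mean-field scaling, with bounded entries in the later layers.

The offset $H_s$ contains the initialization and the sampling noise. For plain SGD with fresh batches of sizes $n_i$, Doob's inequality gives

$$
\mathbb E\max_s\|H_s-X_0\|_F^2\le4B^2D\sum_i\alpha_i^2/n_i.
$$

So online SGD with step $c/D$ and $BD/c$ samples is covered with high probability when $c$ is a small constant. In mean-field scaling, a standard random first layer of width $N'$ has operator norm $O(N'^{-1/2}+D^{-1/2})$. It is therefore covered for Gaussian inputs once $N'$ and $D$ are large.

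**Theorem 4.** Fix $L\ge1$, $m\ge2$, $\eta>0$, $B\ge1$ and $\epsilon\in(0,1)$, and set

$$K=\lceil8B^2+\log(B/\epsilon)\rceil.$$

There are constants $\gamma,R,T>0$ and a function $N_0$, depending only on these five parameters, with the following property. Take any $D$, any $\mathcal D$ satisfying Assumption 2, any $\mu>0$, and

$$\tau\ge T,\qquad n\ge TD,\qquad N\ge N_0(\tau).$$

With probability at least $1-\epsilon$, Algorithm 1 satisfies both of the following.

(a) For every $f\in\mathcal G(B,\gamma)$, there is a matrix $a$ with $\|a\|_F\le R$ and $\|a\phi_L-f\|_2\le\epsilon/2$.

(b) $\mathcal R(\hat f)\le\inf_{f\in\mathcal G(B,\gamma)}\mathcal R(f)+\epsilon$.

Taking $\tau=\lceil T\rceil$ and $n=\lceil TD\rceil$ gives $O(D)$ forward passes. The required width does not depend on $D$. The proof is in Appendix A.

**Remark 5.** The algorithm does not approximate gradient descent. Each update has its columns in a fresh random subspace of dimension $\tau$, so its expected squared cosine with the true gradient is at most $\tau/N$.

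Instead, each stored difference defines a test function $\langle\Delta o_j,e(z,y)\rangle$. Together these functions approximately span the continuous functions of the label and the useful features found so far. The update writes their correlations with $z$ into the first layer, each along its own direction $\xi_{j,1}$. One round thereby supplies the directions needed for one Picard iteration of every recursion (3).

Our proof gives no useful numerical bound on $T$. The benchmark is strong enough that no learner has a bound polynomial in $B$, as shown in Appendix C.

**Proposition 6.** Let $m=4$, $\epsilon=0.01$ and $B=3D$. Any learner that achieves (b) against $\mathcal G(B,0)$ with probability $1-\epsilon$, for all $\mathcal D$ satisfying Assumption 2, needs more than $2^{D-1}$ samples.

## 4 Training from scratch on latent tasks

### 4.1 The exact limiting risk

Let $\nu$ be a law of $(\zeta,y)\in\mathbb R^r\times[m]$. An *embedding* of $\nu$ has input $z=O(\zeta,\zeta^\perp)$. Here $O$ is an unknown orthogonal matrix, and $\zeta^\perp\in\mathbb R^{D-r}$ is centered and independent of $(\zeta,y)$. Gaussian multi-index models and sparse Boolean functions have this form.

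Write $\zeta_{\mathcal U}$ for the projection of $\zeta$ onto a subspace $\mathcal U$, and define

$$
\mathcal U_0=\{0\},\qquad \mathcal U_{k+1}=\big\{\mathbb E[F(\zeta_{\mathcal U_k},y)\,\zeta]:F\text{ scalar and square integrable}\big\}.
$$

These subspaces increase to a limit $\mathcal U$. Put $\mathcal R_\nu=\inf_G\|G(\zeta_{\mathcal U})-\mathbf 1_y\|_2$.

By induction, population gradient descent from a zero first layer keeps the rows of that layer in the embedded copy of $\mathcal U$. So it never beats $\mathcal R_\nu$. This holds for any training time and any architecture with square-integrable error signals, including ReLU networks.

**Theorem 7.** Fix $\nu$, $L$, $\eta$ and $\epsilon\in(0,1)$. There are $K,R,T$ and a function $N_0$ such that the following holds. For every embedding of $\nu$ satisfying Assumption 2, and all $D\ge T$, $\mu>0$, $\tau\ge T$, $n\ge TD$ and $N\ge N_0(\tau)$,

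$$\mathbb P\big(|\mathcal R(\hat f)-\mathcal R_\nu|\le\epsilon\big)\ge1-\epsilon.$$

The proof is in Appendix B. When $\mathcal U=\mathbb R^r$, the algorithm approaches the Bayes risk, with no genericity or smoothness condition on the labels.

For example, take Gaussian $\zeta$ and $y=\operatorname{sign}(\zeta_1+\zeta_1\zeta_2)$. The label is independent of $\zeta_2$, yet $\mathcal U_2=\mathbb R^2$ and $\mathcal R_\nu=0$.

### 4.2 Perturbations must be reused

Perturbing the first pre-activation produces updates $\xi_jv_j^\top$, where $v_j$ is a combination of the inputs to which $\xi_j$ is applied. Classical node perturbation applies each $\xi_j$ to one input. Algorithm 1 applies it to $\Theta(D)$ inputs.

**Theorem 8.** Let $z\sim\mathcal N(0,I_D)$, and let $y$ depend on $z$ only through $\langle\theta,z\rangle$, where $|\theta|=1$. Draw $M\ge2$ inputs, the initial matrix $W_1^0$, and $J$ independent standard Gaussian vectors $\xi_j\in\mathbb R^N$. Suppose $D+J\le N/4$. For $1\le\ell\le M$, put $\kappa=28\sqrt{\ell\log M/D}$.

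With probability at least $1-2/M-2e^{-N/32}$, the following holds for every matrix $W=W_1^0+\sum_j\xi_jv_j^\top$ in which each $v_j$ is a linear combination of at most $\ell$ of the inputs. We have $|W\theta|\le\kappa\|W\|_F$, and every Lipschitz map $G$ satisfies

$$
\mathcal R\big(G(W\,\cdot)\big)\ge\min_{c\in\mathbb R^m}\mathcal R(c)-\kappa\operatorname{Lip}(G)\|W\|_F.
$$

The proof is in Appendix C. Call $\operatorname{Lip}(G)\|W\|_F$ the *gain*. The network returned by Algorithm 1 has gain bounded in probability, by Lemma 11.

Consider $y=\operatorname{sign}\langle\theta,z\rangle$ with $N\ge8D$ and $\log N=o(D)$. At bounded gain, classical node perturbation needs $\Omega(N)$ passes to improve on a constant predictor by a fixed amount. Algorithm 1 reaches risk $\epsilon$ in $O(D)$ passes, and its amount of reuse is optimal up to a logarithm.

## 5 Conclusion

A constant number of stale Jacobian probes lets a wide deep ReLU network learn everything that smooth, low-noise gradient descent learns in bounded time from a small first layer. The estimate can be very inaccurate, provided that it is reused on many samples.

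The result has three main limitations.

- The constants are not practical, and the algorithm differs from that of [29] as listed in Remark 1.
- Tasks that require a time growing with $D$ are outside the benchmark. An example is $y=\operatorname{sign}(\zeta_1\zeta_2)$ with Gaussian $\zeta$.
- The proof uses the covariance of the Jacobian estimate rather than its mean. It therefore does not explain the empirical advantage of PseuZO over random feedback.

## A Proof of Theorem 4

For every matrix $M$ and vector-valued function $\varphi$, Assumption 2 gives

$$
\|\mathbb E[\varphi z^\top]\|_F\le\|\varphi\|_2,\qquad \|Mz\|_2\le\|M\|_F,\qquad \|Mz\|_4\le2\|M\|_F. \tag{4}
$$

The first bound is Cauchy–Schwarz applied to each row. The last is Minkowski's inequality applied to the sum of squared coordinates.

We also use the standard bounds for an $N\times p$ standard Gaussian matrix [11]. Its largest singular value is at most $\sqrt N+\sqrt p+t$. For $p\le N$, its smallest is at least $\sqrt N-\sqrt p-t$. Each bound fails with probability at most $e^{-t^2/2}$.

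### A.1 A finite description of the benchmark

**Lemma 9.** There are $\gamma>0$, integers $r_0=0,r_1,\dots,r_{K+1}$, and maps $\Pi_k:\mathbb R^{r_k}\times[m]\to[0,1]^{r_{k+1}}$ for $0\le k\le K$, all depending only on $(B,\epsilon,m)$, with the following properties. Each $\Pi_k$ is Lipschitz in its first argument, and $\Pi_K$ ignores the label. Let $P_0$ be the empty matrix and, for $k<K$, let

$$P_{k+1}=\mathbb E[\Pi_k(P_kz,y)\,z^\top].$$

Then every $f\in\mathcal G(B,\gamma)$ satisfies $\|f-C\,\Pi_K(P_Kz)\|_2\le\epsilon/4$ for some matrix $C$ whose columns have norm at most $B$.

*Proof.* Set $\delta=\epsilon e^{-B^2}/(16B)$. Given $r_k$, choose finitely many nonnegative Lipschitz functions on $\mathbb R^{r_k}$ whose sum is at most 1 and equals 1 on the ball of radius $1/\delta$. Choose each to be supported within distance $\delta/(B^2\sqrt{r_k})$ of a center. For $k=0$, take the constant 1.

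For $k<K$, multiply these functions by the $m$ label indicators. The resulting functions are the coordinates $\Pi_{k,j}$, with centers $p_j$ and labels $y_j$. Since $|\Pi_k|\le1$, (4) gives $\|P_kz\|_2\le1$. Thus $|P_kz|>1/\delta$ has probability at most $\delta^2$.

*One approximation step.* Let $F$ be $B$-Lipschitz and bounded by $B$. Let $\|U\|_{\rm op}\le B^2\sqrt{r_k}$, and let $H$ be any matrix. Write

$$F(Up_j+Hz,y_j)=c_j+d_j(z),\qquad\mathbb Ed_j=0,\quad |c_j|\le B.$$

The support condition and the tail bound each contribute at most $B\delta$ to

$$
\Big\|F(UP_kz+Hz,y)-\sum_j\Pi_{k,j}(P_kz,y)\,\big(c_j+d_j(z)\big)\Big\|_2\le2B\delta. \tag{5}
$$

For every unit vector $w$ we also have

$$
\|\langle w,d_j\rangle\|_2\le B\|H\|_\star,\qquad \big\|\mathbb E[\Pi_{k,j}\,d_j\,z^\top]\big\|_\star\le B\|H\|_\star. \tag{6}
$$

For the Frobenius norm, both bounds follow from $\|d_j\|_2\le B\|Hz\|_2$ and (4). For the operator norm, the first is the variance assumption. The second then follows by testing against two unit vectors and applying Cauchy–Schwarz.

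*Induction.* Fix a recursion (3) and put $t_s=\sum_{i<s}\alpha_i\le B$. Define $\gamma_0=\gamma$ and $\gamma_{k+1}=\gamma+B^2r_{k+1}\gamma_k$. We claim that for all $k\le K$ and all $s$,

$$X_s=U_{k,s}P_k+H_{k,s}+E_{k,s},$$

where $\|U_{k,s}\|_{\rm op}\le B^2\sqrt{r_k}$, $\|H_{k,s}\|_\star\le\gamma_k$, and

$$
\|E_{k,s}\|_F\le\frac{(Bt_s)^{k+1}}{(k+1)!}+2\delta\,(e^{Bt_s}-1). \tag{7}
$$

For $k=0$, take $H_{0,s}=H_s$ and use (4).

For the inductive step, insert the decomposition of each $X_i$ into (3). Dropping $E_{k,i}$ changes $F_i$ by at most $B\|E_{k,i}\|_F$ in $L^2$. Now apply (5).

- The terms $c_j$ give $U_{k+1,s}P_{k+1}$, where each column of $U_{k+1,s}$ has norm at most $B^2$.
- The terms $d_j$, together with $H_s$, give $H_{k+1,s}$. Its norm is at most $\gamma_{k+1}$ by (6).
- By (4), the remainder satisfies $\|E_{k+1,s}\|_F\le B\sum_{i<s}\alpha_i(\|E_{k,i}\|_F+2\delta)$.

By (7), the last sum is at most a left Riemann sum of an increasing function. It is therefore at most

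$$B\int_0^{t_s}\Big(\frac{(Bt)^{k+1}}{(k+1)!}+2\delta e^{Bt}\Big)dt,$$

which is the right side of (7) for $k+1$.

*The readout.* Apply (5) and (6) to $G$ with $k=K$, and let $C$ have columns $c_j$. The approximation error is at most

$$
B\frac{B^{2(K+1)}}{(K+1)!}+2B\delta e^{B^2}+\sqrt m\,Br_{K+1}\gamma_K.
$$

Since $K+1\ge e^2B^2$, the first term is at most $Be^{-K-1}\le e^{-9}\epsilon$. The second equals $\epsilon/8$. Choose $\gamma$ so that the third is at most $\epsilon/10$. ∎

### A.2 A wide-network limit that tolerates adaptivity

Put $\hat e=\sqrt N\,e$. In round $k$, let $Z_{k,l}\in\mathbb R^{N\times\tau}$ have columns $\xi_{j,l}$, and define

$$
\psi_k(z,y)=\tau^{-1/2}\big(\langle\Delta o_j,\hat e(z,y)\rangle\big)_{j\le\tau},\qquad V_{k,l}=-\frac\eta n\sum_{i=1}^n\psi_k(z_i,y_i)\,\phi_{l-1}(z_i)^\top.
$$

The update of $W_l$ is exactly $Z_{k,l}V_{k,l}$.

Draw $Z_l=[Z_{1,l},\dots,Z_{K,l}]$ in advance, and write $W_l^0$ for the initial weights. For $v=(v_1,\dots,v_L)\in(\mathbb R^{K\tau})^L$, consider the untrained network with extra inputs

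$$
\bar u_1=b+W_1^0z+Z_1v_1,\qquad \bar u_l=W_l^0\,\sigma(\bar u_{l-1})/\sqrt N+Z_lv_l. \tag{8}
$$

After $k$ rounds, the trained network equals (8) at $v=v(z)$, where

$$v_l(z)=\big(V_{1,l}\phi_{l-1}(z),\dots,V_{k,l}\phi_{l-1}(z),0,\dots,0\big)$$

uses the current features. Thus training affects the network only through a vector whose dimension is independent of $N$ and $D$.

For two points $(z,v)$ and $(z',v')$, define the kernels

$$
Q_1=1+\langle z,z'\rangle/D+\langle v_1,v_1'\rangle,\qquad Q_l=2\,\mathbb E[\sigma(\omega_{l-1})\sigma(\omega_{l-1}')]+\langle v_l,v_l'\rangle.
$$

Here $(\omega_l,\omega_l')$ is centered Gaussian with covariance given by $Q_l$. The variance of $\omega_L$ is $q^2=1+|z|^2/D+|v|^2$. With $\rho=Q_L/(qq')$, the arc-cosine formulas [6, 10] give

$$
\begin{aligned}
\mathsf k_0&:=\mathbb P(\omega_L>0,\ \omega_L'>0)=\frac14+\frac{\arcsin\rho}{2\pi},\\
\mathsf k_1&:=\mathbb E[\sigma(\omega_L)\sigma(\omega_L')]=\frac{qq'}{2\pi}\Big(\sqrt{1-\rho^2}+\rho(\pi-\arccos\rho)\Big).
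\end{aligned} \tag{9}
$$

**Lemma 10.** There is $N_0(\tau)\ge K\tau$, independent of $D$, with the following property. Let $N\ge N_0(\tau)$, and fix $z,z'$ of norm at most $\tau\sqrt D$. With probability at least $1-1/\tau$, simultaneously for all $|v|,|v'|\le\tau$ and $c,c'\in[m]$, the averages

$$
\frac1N\sum_i\sigma(\bar u_{L,i})\sigma(\bar u_{L,i}'),\qquad
\frac1N\sum_i\Gamma_{ci}\Gamma_{c'i}\,\sigma'(\bar u_{L,i})\sigma'(\bar u_{L,i}'),\qquad
\frac1N\sum_i\Gamma_{ci}\,\sigma(\bar u_{L,i})
$$

are within $1/\tau$ of $\mathsf k_1$, $1\{c=c'\}\mathsf k_0$ and $0$, respectively.

*Proof.* Restrict $W_1^0$ to the span of $z,z'$. By rotation invariance, we may replace $W_1^0z$ and $W_1^0z'$ by $Yw$ and $Yw'$. Here $Y\in\mathbb R^{N\times2}$ is standard Gaussian and $|w|,|w'|\le\tau$. It now suffices to prove uniform convergence in probability, as $N\to\infty$, on a compact set of $(w,v,w',v')$ that does not depend on $D$.

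First replace $\sigma'(t)$ by the Lipschitz ramp $\min\{1,\sigma(t)/\delta\}$. Given the preceding layers, the coordinate pairs of each layer are independent and identically distributed Gaussians. Chebyshev's inequality, applied layer by layer, gives convergence at each fixed point.

With probability tending to one, $b$ and all matrices have norm $O(\sqrt N)$. Then $\bar u_L/\sqrt N$ is bounded and Lipschitz on the compact set, uniformly in $N$. So are the three averages. A finite net therefore gives uniform convergence.

Finally, the ramp differs from $\sigma'(t)$ by at most $\sigma(2-|t|/\delta)$. The empirical average of this Lipschitz function also converges uniformly. Its limit is at most $2\delta$, because $q\ge1$. Let $\delta\to0$. ∎

### A.3 Analysis of one round

An *instance* specifies $D,\mathcal D,\mu,\tau,n,N$. A statement holds *for large instances* if there is $T$ such that it holds whenever $\tau\ge T$, $n\ge TD$ and $N\ge N_0(\tau)$. We use the following uniform notation.

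- $Y=o_P(1)$ means that for each $\delta>0$, $\mathbb P(|Y|>\delta)\le\delta$ for large instances.
- $Y=O_P(1)$ means that for each $\delta>0$, there is $M$ such that $\mathbb P(|Y|>M)\le\delta$ for large instances.

For a vector-valued function $\varphi$, let $\mathsf K[\varphi]$ be the operator on $L^2(\mathcal D)$ with kernel $\langle\varphi(z,y),\varphi(z',y')\rangle$. Let $\mathsf K_0$ and $\mathsf K_1$ have kernels $1\{y=y'\}\mathsf k_0$ and $\mathsf k_1$, evaluated at $(z,v(z))$ and $(z',v(z'))$.

**Lemma 11.** Consider the network after round $k$, where $0\le k\le K$.

(i) The quantities $\|W_1\|_F/\sqrt N$, $\|W_l\|_{\rm op}/\sqrt N$ for $l\ge2$, $\|\phi_l\|_4$ for $l\ge1$, $\|\hat e\|_4$ and $\|q\|_4$ are $O_P(1)$.

(ii) The operators $\mathsf K[\phi_L]-\mathsf K_1$ and $\mathsf K[\hat e]-\mathsf K_0$ have Hilbert–Schmidt norm $o_P(1)$.

(iii) If $k<K$, then $\|V_{k+1,l}\|_F=O_P(1)$ for all $l$, and

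$$
\mathsf K_0\preceq\mathsf K[\psi_{k+1}]+o_P(1)I,\qquad \big\|V_{k+1,1}+\eta\,\mathbb E[\psi_{k+1}z^\top]\big\|_F=o_P(1).
$$

*Proof.* We use induction on $k$, assuming $\|V_{j,l}\|_F=O_P(1)$ for $j\le k$.

(i) The weight bounds follow from $\|Z_l\|_{\rm op}=O_P(\sqrt N)$. We also have

$$|\phi_1|\le\frac{|b|+|W_1z|}{\sqrt N},\qquad |\phi_l|\le\frac{\|W_l\|_{\rm op}}{\sqrt N}|\phi_{l-1}|\ \ (l\ge2),\qquad |\hat e|\le m|\phi_L|+1.$$

With (4), these give the bounds on $\phi_l$ and $\hat e$, and then on $v$ and $q$.

(ii) Draw two test samples independently of the algorithm. By (i), their inputs and their vectors $v$ lie in the range of Lemma 10 with probability tending to one. That lemma is uniform in $v$, so it applies even though $v$ depends on the weights.

The third average in the lemma shows that the current output is $o_P(1)$. By (2) and the other two averages, each kernel difference $\Delta$ is then $o_P(1)$ at the test pair. For norms under $\mathcal D\otimes\mathcal D$ and any $\delta>0$,

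$$\|\Delta\|_2^2\le\delta^2+\|\Delta\|_4^2\,(\mathcal D\otimes\mathcal D)(|\Delta|>\delta)^{1/2}.$$

Part (i) gives $\|\Delta\|_4=O_P(1)$, so $\|\Delta\|_2=o_P(1)$.

(iii) Condition on the first $k$ rounds. For every probe input and every $\mu$, the map $\xi_j\mapsto\Delta o_j$ is odd and $\Lambda$-Lipschitz, where $\Lambda=O_P(1)$ by (i). Gaussian concentration gives an absolute constant $C_0$ such that

$$\mathbb E\langle\Delta o_j,w\rangle^4\le C_0\Lambda^4|w|^4\quad\text{for all }w. \tag{10}$$

The functions $\chi_j=\langle\Delta o_j,\hat e\rangle$ are therefore conditionally independent and identically distributed, with $\mathbb E\|\chi_j\|_4^4=O_P(1)$. Hence $\|\psi_{k+1}\|_4=O_P(1)$. Moreover,

$$\mathsf K[\psi_{k+1}]=\tau^{-1}\sum_j\chi_j\otimes\chi_j$$

is within $O_P(\tau^{-1/2})$ of its conditional mean in Hilbert–Schmidt norm.

The difference $\Delta o_j$ equals $\xi_{j,L}$ plus a vector independent of $\xi_{j,L}$. Thus $\mathbb E[\Delta o_j\Delta o_j^\top]\succeq I$, and the conditional mean dominates $\mathsf K[\hat e]$. Together with (ii), this proves the operator inequality.

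Now condition on the probes as well. The batch is fresh, so the expected squared Frobenius deviation of $V_{k+1,1}$ from its mean is at most

$$\eta^2\|\psi_{k+1}\|_4^2\,\|z\|_4^2/n=O_P(D/n).$$

Its mean has norm at most $\eta\|\psi_{k+1}\|_2$, by (4). For $l\ge2$, the conditional mean of $\|V_{k+1,l}\|_F$ is at most $\eta\|\psi_{k+1}\|_2\|\phi_{l-1}\|_2$. ∎

### A.4 The limiting kernels represent functions of the learned features

Define $\mathcal B(\mathsf K,M)=\{\mathsf K^{1/2}\chi:\|\chi\|_2\le M\}$. In particular,

$$\mathcal B(\mathsf K[\varphi],M)=\{\langle\beta,\varphi\rangle:|\beta|\le M\}.$$

These sets are closed and convex, with support function $\chi\mapsto M\langle\chi,\mathsf K\chi\rangle^{1/2}$. Comparing support functions shows that

$$
\mathsf K\preceq\mathsf K'+\delta I\quad\Longrightarrow\quad \mathcal B(\mathsf K,M)\text{ lies within distance }M\sqrt\delta\text{ of }\mathcal B(\mathsf K',M). \tag{11}
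$$

**Lemma 12.** Let $\varphi:\mathbb R^r\times[m]\to[0,1]$ be continuous, and let $M\ge1$ and $\delta>0$. There is $M'$, depending only on $(\varphi,M,\delta,L)$, with the following property. If $\|q\|_2\le M$ and $\|U\|_{\rm op}\le M$, then $\varphi(Uv_1(z),y)$ is within $\delta$ of $\mathcal B(\mathsf K_0,M')$. If $\varphi$ ignores the label, it is also within $\delta$ of $\mathcal B(\mathsf K_1,M')$.

It matters that $M'$ does not depend on $\tau$, although the dimension of $v_1$ does.

*Proof.* Both expressions in (9) have power series in $\rho$ with nonnegative coefficients. All odd coefficients of $\mathsf k_0$ are positive. All even coefficients of $\mathsf k_1/(qq')$ are positive, and its linear coefficient is $1/4$. Applied at each layer, this gives $Q_l\succeq Q_{l-1}/2$ in the positive semidefinite order on kernels.

Set

$$s(z)=(s_0,\bar s)=\frac{(1,\,Uv_1(z))}{Mq(z)}.$$

Then $|s|\le1$ and $\rho\succeq2^{1-L}\langle s,s'\rangle$. By the Schur product theorem, $\rho^j\succeq2^{(1-L)j}\langle s,s'\rangle^j$ for every $j$. Expanding into monomials yields two facts.

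- For an odd polynomial $p$ and a label $c$, the function $1\{y=c\}\,p(s)$ lies in a ball of $\mathsf K_0$.
- For an even polynomial $p$, the function $q\,p(s)$ lies in a ball of $\mathsf K_1$.

In both cases the radius depends only on $p$ and $L$.

On the unit ball of $\mathbb R^{1+r}$, define

$$
\Theta_0(s,y)=\operatorname{clip}_{[-1,1]}\big(2M^2s_0/\delta\big)\,\varphi(\bar s/s_0,y),\qquad \Theta_1(s)=M|s_0|\,\varphi(\bar s/s_0),
$$

with value zero at $s_0=0$. Both functions are continuous. The first is odd in $s$ and the second is even.

We have $q\,\Theta_1(s(z))=\varphi(Uv_1)$. Also $\Theta_0(s(z),y)=\varphi(Uv_1,y)$ unless $q>2M/\delta$. That event has probability at most $\delta^2/4$, so it contributes an error of at most $\delta/2$.

By the Weierstrass theorem, approximate each $\Theta_0(\cdot,y)$ by an odd polynomial and $\Theta_1$ by an even polynomial, uniformly within $\delta/(2M)$. These polynomials depend only on $(\varphi,M,\delta)$, and they give the required approximations. ∎

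### A.5 Completing the proof

Write $\psi_{K+1}$ for the final feature map $\phi_L$. Consider the following two statements. Each is to hold, for every $\delta>0$ and some $M=M(\delta)$, with probability at least $1-\delta$ for large instances.

- $(C_k)$: After round $k$, some $U$ with $\|U\|_{\rm op}\le M$ satisfies $\|P_kz-Uv_1(z)\|_2\le\delta$.
- $(C_k')$: Some $\beta$ with $\|\beta\|_F\le M$ satisfies $\|\Pi_k(P_kz,y)-\beta\psi_{k+1}\|_2\le\delta$.

Statement $(C_0)$ is trivial.

*$(C_k)$ implies $(C_k')$.* Given $\delta$, apply $(C_k)$ with a tolerance small enough that the Lipschitz map $\Pi_k$ changes by at most $\delta/4$. Combine this with Lemma 11(i). For some $M$, with probability at least $1-\delta/2$,

$$\|U\|_{\rm op}\le M,\qquad \|q\|_2\le M,\qquad \|\Pi_k(P_kz,y)-\Pi_k(Uv_1,y)\|_2\le\delta/4.$$

Apply Lemma 12 to each coordinate of $\Pi_k$, with accuracy $\delta/(4\sqrt{r_{k+1}})$. Then apply (11), using Lemma 11(iii) if $k<K$ and Lemma 11(ii) if $k=K$. We obtain $\beta$ with norm bounded independently of the instance, and with total error at most $\delta/2+o_P(1)$.

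*$(C_k')$ implies $(C_{k+1})$ for $k<K$.* By (4), $\|P_{k+1}-\beta\,\mathbb E[\psi_{k+1}z^\top]\|_F\le\delta$. Lemma 11(iii) then gives

$$\|P_{k+1}+\eta^{-1}\beta V_{k+1,1}\|_F\le\delta+o_P(1).$$

After round $k+1$, the vector $V_{k+1,1}z$ is a block of $v_1(z)$. Since $\delta$ is arbitrary, $(C_{k+1})$ follows from (4).

*Part (a).* Use $(C_K')$ with $\delta=\epsilon/(4B\sqrt{r_{K+1}})$, and set $R=BM\sqrt{r_{K+1}}$. For any $f\in\mathcal G(B,\gamma)$, take $C$ from Lemma 9 and put $a=C\beta$. Since $\|C\|_{\rm op}\le B\sqrt{r_{K+1}}$, we get $\|a\|_F\le R$ and $\|a\phi_L-f\|_2\le\epsilon/2$. The same event works for all $f$, and it fails with probability at most $\epsilon/4$.

*Part (b).* Condition on the hidden layers. On the feasible ball, the stochastic gradients of the second stage have second moment at most

$$\Sigma=2R^2\|\phi_L\|_4^4+2\|\phi_L\|_2^2=O_P(1).$$

The standard bound for averaged projected SGD on a convex loss gives

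$$\mathbb E\,\mathcal R(\hat f)^2-\min_{\|a\|_F\le R}\mathcal R(a\phi_L)^2\le(R^2+\Sigma)/\sqrt n.$$

The excess risk is nonnegative, so Markov's inequality makes it $o_P(1)$. Part (a) and the triangle inequality now give (b). ∎

## B Proof of Theorem 7

We identify $\mathbb R^r$ with its embedded copy.

**Upper bound.** Choose a basis $w_1,w_2,\dots$ of $\mathcal U$ adapted to $\mathcal U_1\subseteq\mathcal U_2\subseteq\cdots$. Bounded Lipschitz functions are dense in $L^2$. A continuous linear map into a finite-dimensional space has the same image on any dense subspace. Hence there are bounded Lipschitz functions $F_i$, depending only on $\nu$, such that

$$w_i=\mathbb E\big[F_i(\langle w_1,\zeta\rangle,\dots,\langle w_{i-1},\zeta\rangle,y)\,\zeta\big].$$

Replacing the final $\zeta$ by $z$ changes nothing, since $\zeta^\perp$ is independent and centered. Thus a recursion (3) with $H_s=0$ creates the rows $w_i$ one at a time. A bounded Lipschitz readout then has risk at most $\mathcal R_\nu+\epsilon/2$. This predictor lies in $\mathcal G(B,0)$ for some $B=B(\nu,\epsilon)$. Apply Theorem 4 with accuracy $\epsilon/2$.

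**Lower bound.** Keep these values of $K$ and $R$, and add $D\ge T$ to the definition of large instances. Let $\Omega$ project onto the orthogonal complement of $\mathcal U$ within $\mathbb R^r$, and put $\tilde z=z-\Omega z$. The definition of $\mathcal U$ and the independence of $\zeta^\perp$ give

$$\mathbb E[\Omega z\mid\tilde z,y]=0. \tag{12}$$

We prove by induction that $\|V_{k,1}\Omega\|_F=o_P(1)$. Suppose this holds through round $k$. Since $\mathbb E\|W_1^0\Omega\|_F^2/N\le r/D$, we have $\|W_1\Omega\|_F/\sqrt N=o_P(1)$. Lemma 11 then gives

$$\|\phi_L(z)-\phi_L(\tilde z)\|_2=o_P(1),\qquad \|v(z)-v(\tilde z)\|_2=o_P(1). \tag{13}$$

For the pair $(z,v(z))$ and $(\tilde z,v(\tilde z))$, the recursion for $Q_l$ gives

$$2(1-\rho)\le\mathbb E(\omega_L-\omega_L')^2\le2^L\big(|\Omega z|^2/D+|v(z)-v(\tilde z)|^2\big).$$

Thus $\rho=1-o_P(1)$ at a test sample. Apply Lemma 10 to the pairs $(z,z)$, $(z,\tilde z)$ and $(\tilde z,\tilde z)$. We obtain

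$$|\hat e(z,y)-\hat e(\tilde z,y)|^2=1-2\mathsf k_0+o_P(1)=o_P(1).$$

The projection $\tilde z$ also satisfies Assumption 2. Fourth moments therefore upgrade this to convergence in $L^2(\mathcal D)$, as in Lemma 11(ii). By (10),

$$\|\psi_{k+1}(z,y)-\psi_{k+1}(\tilde z,y)\|_2=o_P(1).$$

Equations (12) and (4) now give $\|\mathbb E[\psi_{k+1}z^\top]\Omega\|_F=o_P(1)$. Lemma 11(iii) completes the induction.

After round $K$, (13) shows that $\hat f(z)$ is within $o_P(1)$ of $\hat f(\tilde z)$ in $L^2$. Every function of $\tilde z$ has risk at least $\mathcal R_\nu$, because $\zeta^\perp$ is independent of $(\zeta,y)$. ∎

## C Proofs of the lower bounds

**Proof of Theorem 8.** The bound on $|W\theta|$ is trivial if $\kappa\ge1$, so suppose $\kappa<1$. Write $W=YX$, where

$$Y=[\sqrt D\,W_1^0,\ \xi_1,\dots,\xi_J]$$

and $X$ stacks $I_D/\sqrt D$ and the rows $v_j^\top$. With probability at least $1-2e^{-N/32}$, all singular values of $Y$ lie in $[\sqrt N/4,\,7\sqrt N/4]$.

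With probability at least $1-1/M$, every input satisfies $|\langle\theta,z_i\rangle|\le2\sqrt{\log M}$. Next take a union bound over at most $M^\ell$ subsets. With probability at least $1-1/M$, every matrix formed from $\ell$ distinct inputs has smallest singular value at least

$$\sqrt D-\sqrt\ell-\sqrt{2(\ell+1)\log M}\ge\sqrt D/2.$$

On these events, $|\langle\theta,v_j\rangle|\le(\kappa/7)|v_j|$ for every admissible $v_j$. The block $I_D/\sqrt D$ contributes $1/D\le(\kappa/7)^2$ to $|X\theta|^2$ and $1$ to $\|X\|_F^2$. Hence $|X\theta|\le(\kappa/7)\|X\|_F$, which gives $|W\theta|\le\kappa\|W\|_F$.

Finally, $G(Wz)$ is within $\operatorname{Lip}(G)|W\theta|$ of $G(W(I-\theta\theta^\top)z)$ in $L^2$. The latter is independent of $y$, so it is no better than the best constant. ∎

**Proof of Proposition 6.** Let $z$ be uniform on $\{\pm1\}^D$, which satisfies Assumption 2. Put $\pi_i=z_1\cdots z_i$ and $\pi_0=1$. Let $\varsigma(y)=1,-1,0,0$ for $y=1,2,3,4$. Generate the label as follows.

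- With probability $1/2$, choose $y\in\{1,2\}$ so that $\varsigma(y)$ has mean $D^{-1}\sum_{i=1}^D\pi_i$.
- Otherwise set $y=\chi(z)$, where $\chi:\{\pm1\}^D\to\{3,4\}$ is arbitrary.

Define

$$F_i=2D\,\varsigma(y)\,\pi_{i-1}-1\{i\ge3\}\,z_{i-1}.$$

By orthogonality of parities, $\mathbb E[F_iz]$ is the $i$-th coordinate vector. The function $F_i$ depends only on $y,z_1,\dots,z_{i-1}$. It extends from the cube to a $3D$-Lipschitz function bounded by $3D$. Thus $D$ steps of (3) produce the identity matrix. By Kirszbraun's extension theorem, $\mathcal G(3D,0)$ then contains the Bayes predictor $p(z)=\mathbb E[\mathbf 1_y\mid z]$.

Choose $\chi$ uniformly at random. After at most $2^{D-1}$ samples, at least half of the cube is unseen. At each unseen point, $p$ independently takes one of two equally likely values at squared distance $1/2$. Any prediction is at squared distance at least $1/8$ from one of them.

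With probability at least $1/2$, therefore, $\|\hat f-p\|_2^2\ge1/32$. Since $\mathcal R(\hat f)^2=\mathcal R(p)^2+\|\hat f-p\|_2^2$ and $\mathcal R(p)\le1$, the excess risk then exceeds $0.015$. Some fixed $\chi$ consequently violates the guarantee. ∎
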